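# Doubly Decoupled Kalman Filtering and Memory Lower Bounds for Multitarget State Estimation with Many Biased Sensors

Claude

*Autonomous unpublished manuscript*

*Abstract*—Joint estimation of $N$ target states of dimension $S$ and $B$ constant sensor biases is considered in a linear Gaussian model. The decoupled Kalman filter of Yi, Wan, and Li reproduces the augmented state Kalman filter (ASKF) at a cost linear in $N$ but cubic in $B$. We study how far the dependence on $B$ can be reduced. Assume independent priors, independent channel noises, at most one bias per channel, and balanced sensor coverage. We construct a filter whose joint error covariance is at most $1+\varepsilon$ times that of the ASKF, at all times and for arbitrary dynamics and geometry. For fixed coverage parameters, it stores $O((NS+B)S/\varepsilon)$ real numbers and uses $O(NBS^2/\varepsilon^2)$ operations per scan. Conversely, for small $\varepsilon$ and $B\ge S/\varepsilon$, every filter of this accuracy needs $\Omega(NS^2/\varepsilon)$ bits in the worst case. If also $N\ge1/\varepsilon$, every deterministic linear filter needs $\Omega((NS+B)S/\varepsilon)$ bits. Thus the storage is optimal up to the word length for such filters, and for all filters when $NS\ge B$. We also show that $\Omega(NB)$ bits can be necessary if exactness is required or the coverage condition is dropped.

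## I. INTRODUCTION

Measurements from a sensor network must be registered before they can be fused. When the sensor biases are learned from the targets under track, every target becomes correlated with every bias. In a large network, these correlations dominate the cost of filtering.

This paper asks how much of this correlation has to be kept. We use a centralized architecture with constant additive biases and known data association. The benchmark is the augmented state Kalman filter (ASKF), which estimates $N$ target states of dimension $S$ together with $B$ biases.

Friedland [2] separated the ASKF into a bias-free filter and a bias filter. Yi, Wan, and Li [1] separated it exactly into one branch per target, followed by bias fusion and feedback. Each of their branches carries the whole bias vector, and a scan costs $O(NB^3)$ operations. Block elimination, familiar from bundle adjustment [3], gives the same estimates in $O(NSB^2+B^3)$ operations. Both forms keep an $S\times B$ matrix for every target and a dense $B\times B$ matrix.

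Other registration methods estimate the biases from pseudo-measurements [4], [5], or neglect the correlation between targets and biases [6]. The former still maintain a dense bias covariance. The latter can lose much accuracy: in the simulation of [1], its final bias error is about five times that of the ASKF.

Matrix sketching offers another route. Frequent Directions [7] gives a small-memory algorithm for ridge regression [8]. Its error bound depends on the ratio of the discarded data energy to the prior information, which can grow without bound here. General streaming regression needs quadratic memory [9], so any saving must come from the structure of the registration problem.

Our objective is to decouple the sensors as well as the targets, and to find the price of doing so. We assume independent priors and channel noises, and at most one bias per channel. The results are as follows.

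- Under a balanced coverage condition with fixed parameters, $O(S/\varepsilon)$ adaptively chosen combinations of the biases suffice to come within a factor $1+\varepsilon$ of the ASKF covariance (Theorem 1). This number does not depend on $N$, $B$, the elapsed time, or the degree of observability. For fixed $S$ and $\varepsilon$, the storage falls from $O(NB+B^2)$ to $O(N+B)$, and the work per scan is $O(NB)$.
- For small $\varepsilon$ and $B\ge6S$, every filter of this accuracy needs $\Omega(NS\min\{B,S/\varepsilon\})$ bits in the worst case. Deterministic linear filters also need $\Omega(BS\min\{N,1/\varepsilon\})$ bits (Theorem 2).
- If each target is seen by only one sensor at a time, $\Omega(NB)$ bits can be necessary even for a fixed small $\varepsilon$ (Theorem 3).

The construction borrows a subspace growing rule from online principal component analysis [10], [11] and the shrinking step of [7]. Treating a few difficult directions exactly is also the idea of deflation [12]. The new ingredients are a substitution that discards correlations while keeping the estimate unbiased, and a reset whose errors do not accumulate. The lower bounds combine a gain extraction lemma with counting arguments of the kind used in [9], [13].

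Section II states the model. Section III describes the filter, and Section IV proves its guarantee. Section V gives the lower bounds, and Section VI concludes.

## II. PROBLEM STATEMENT

### A. Notations

| Symbol | Meaning |
|---|---|
| $N,\ S,\ B$ | number of targets, target state dimension, number of biases ($S\le B$) |
| $x_n,\ b$ | state of target $n$, bias vector |
| $k,\ t$ | scan index, report index |
| $D_t$ | diagonal matrix of accumulated channel weights |
| $c=U^\top b$ | shared bias coordinates |
| $P^*$ | joint error covariance of the ASKF |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F$ | Euclidean or spectral norm, Frobenius norm |
| $\preceq$ | positive semidefinite order |
| $\Pi^\perp$ | $I-\Pi$, for an orthogonal projector $\Pi$ |

### B. System Model

The targets obey

$$x_n(k+1)=F_n(k)x_n(k)+v_n(k).\tag{1}$$

A *report* consists of all measurements of one target in one scan, and has $O(B)$ scalar channels. Reports are numbered $t=1,2,\dots$ in order of arrival. After each channel is divided by its noise standard deviation, a report reads

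$$z_t=H_tx_{[t]}+E_tb+w_t,\qquad w_t\sim\mathcal N(0,I),\tag{2}$$

where $x_{[t]}$ is the state of the reported target. Each row of $E_t$ has at most one nonzero entry. This allows unequal variances, missed detections, and unbiased channels.

The initial target states, the bias, and all noise vectors are independent and Gaussian. The model matrices are revealed scan by scan. The matrices $F_n(k)$ and $H_t$ are arbitrary, and so are the initial and process noise covariances of the targets.

The bias prior is $\mathcal N(\hat b(0),P_b(0))$, with $P_b(0)$ diagonal and positive definite. We treat it as report $0$, with $H_0=0$, $E_0=P_b(0)^{-1/2}$, and $z_0=E_0\hat b(0)$. Then

$$D_t=\sum_{s=0}^tE_s^\top E_s$$

is diagonal. The coverage is *$(\kappa,T)$-balanced*, where $\kappa\ge1$ and $T$ is a positive integer, if in suitable units for the biases

$$E_t^\top E_t\preceq I\quad(t\ge1),\qquad \frac t\kappa I\preceq D_t\preceq\frac{2t}\kappa I\quad(t\ge T).\tag{3}$$

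Roughly, each sensor takes part in a fraction $1/\kappa$ of the reports. Suppose that every channel sees every target with its own fixed noise variance, and that the prior variance of its bias is at least as large. Then $\kappa=T=1$. This is the coverage in the simulation of [1]. Note that (3) does not involve $H_t$ and does not imply observability.

### C. Augmented State Kalman Filter

Fix the current time. Write all target trajectories as affine functions of one standard Gaussian vector $u$, and let $\vartheta=(u,b)$. Put $w_t(\vartheta)=z_t-H_tx_{[t]}-E_tb$. The ASKF estimate is obtained from the minimizer $\vartheta^*$ of

$$f(\vartheta)=\|u\|^2+\sum_{t\ge0}\|w_t(\vartheta)\|^2=\|\omega(\vartheta)\|^2.\tag{4}$$

Here $\omega(\vartheta)=\omega(0)-A\vartheta$ stacks $u$ and the residuals, and $A$ has full column rank. At the true $\vartheta$, the vector $\omega$ is standard Gaussian. The covariance $P^*$ is the image of $(A^\top A)^{-1}$ under the map from $\vartheta$ to the current states and the bias.

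## III. PROPOSED DOUBLY DECOUPLED KALMAN FILTERING

### A. Algorithm Description

Let the columns of $\Phi_t$ be an orthonormal basis of the range of $H_t$, and put $G_t=E_t^\top\Phi_t$. This matrix has at most $S$ columns, and $\|G_t\|\le1$. Only $\Phi_t^\top z_t$ depends on the target, and the bias enters it through $G_t^\top b$.

The filter replaces $G_t^\top b$ by a *substitute* $s_t$, which is an affine function of the shared coordinates $c=U^\top b$. With $\zeta_t=(I-\Phi_t\Phi_t^\top)z_t+\Phi_ts_t$, it minimizes

$$\tilde f(\vartheta)=\|u\|^2+\sum_{t\ge1}\big\|\Phi_t^\top(z_t-H_tx_{[t]})-s_t\big\|^2+\sum_{t\ge0}\|\zeta_t-E_tb\|^2.\tag{5}$$

If $s_t=G_t^\top b$ for all $t$, then $\tilde f=f$. For given $c$, the first two terms separate over the targets and the last separates over the biases.

For $0<\varepsilon\le1/50$, set

$$\delta=\sqrt{\varepsilon/2},\quad \lambda=(\delta/12)^2,\quad \ell=\lceil7\kappa S/\lambda\rceil,\quad t_0=\max\{T,\lceil\kappa/\lambda\rceil\},\quad t_j=8^jt_0.$$

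Thus $\delta\le0.1$, and (3) gives

$$D_{t_{j+1}}\succeq4D_{t_j}.\tag{6}$$

Block $0$ consists of the reports $0\le t\le t_0$. Block $j\ge1$ consists of the reports $t_{j-1}<t\le t_j$. Reset $j$ takes place just after report $t_j$.

From reset $j$ until just before reset $j+1$, we write $D=D_{t_j}$ and use the scaled quantities $b'=D^{1/2}b$ and $G'=D^{-1/2}G$. The orthogonal projector onto the range of $D^{-1/2}U$ is denoted by $\Pi$. A function of $c$ is therefore the same as a function of $\Pi b'$.

The filter has four modules.

*1) Substitution.* In block $0$, enlarge $U$, which is initially empty, until its range contains that of $G_t$. Then set $s_t=G_t^\top b$. In block $j+1$, set

$$s_t=G_t'^{\top}\big(\Pi b'+\Pi^\perp\beta_j\big),\tag{7}$$

where $\beta_j$ is an affine function of $c$ computed at reset $j$.

*2) Branch estimation and bias fusion.* For given $c$, branch $n$ is an ordinary Kalman filter of dimension $S$. Its measurement is $\Phi_t^\top z_t-s_t$, its measurement matrix is $\Phi_t^\top H_t$, and its noise covariance is $I$. Its gain does not depend on $c$, so it stores a mean $\bar x_n+V_nc$ and a covariance $C_n$.

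The fusion center stores $D_t$, a quadratic function $g(c)$, and an affine function $\psi(c)$. For each report, including report $0$, it adds $\|\zeta_t\|^2$ and the normalized squared innovation of the branch, if any, to $g$. It adds $E_t^\top\zeta_t$ to $\psi$. Then

$$\min_u\tilde f=g(U^\top b)-2b^\top\psi(U^\top b)+b^\top D_tb.\tag{8}$$

The minimizer of (8) is the bias estimate $\hat b$. The target estimates are $\bar x_n+V_nU^\top\hat b$.

*3) Enlargement.* In block $j+1$, the filter keeps a positive semidefinite sketch $\Sigma$ in factored form, starting from zero. After modules 1 and 2, it performs three steps.

- Add $\rho_t\rho_t^\top$ to $\Sigma$, where $\rho_t=\Pi^\perp G_t'$.
- Delete from $\Sigma$ every eigencomponent whose eigenvalue exceeds $\lambda$, and add its eigenvector to the range of $\Pi$. The stored functions receive zero coefficients for the new coordinates.
- Subtract the $\ell$th largest eigenvalue $\sigma_t$ of $\Sigma$ from all its eigenvalues, truncating at zero. If $\ell>B$, take $\sigma_t=0$.

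*4) Reset.* Let $\hat G_t^\top b$ be the linear part of the present substitute $s_t$. At reset $j$, form

$$\Gamma_j=\sum_{i=0}^j2^{j-i}\sum_{t\in\text{block }i}\hat G_t'\hat G_t'^{\top}.\tag{9}$$

Replace $\Pi$ by the projector onto the eigenvectors of $\Gamma_j$ with eigenvalues above $\lambda$, and choose $U$ accordingly.

Regard $\psi$, as it stood before the reset, as a function of $b'$, and put $y(b')=D^{-1/2}\psi(b')-b'$. Define $\beta_j=\beta_j(b')$ by

$$\Pi\beta_j=\Pi b',\qquad \Pi^\perp y(\beta_j)=0.\tag{10}$$

Lemma 2 shows that (10) has a unique solution, which therefore depends only on the new $c$.

Finally, replace $b'$ by $\beta_j(b')$ in all past substitutes. These substitutes need not be stored. It suffices to make the same replacement in $\bar x_n+V_nc$, $g$, and $\psi$. The weighted sum in (9) is accumulated as a quadratic form in $c$ and is transformed by the linear part of the replacement.

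### B. Computational Complexity

Let

$$r=\min\{B,\ S(T+\kappa/\varepsilon)\}.\tag{11}$$

By Lemma 3 below, $c$ has dimension $O(r)$. The sketch also has rank $O(r)$. Hence each branch stores $O(Sr)$ numbers and the fusion center stores $O(Br)$.

We count real arithmetic operations and charge cubic cost for an eigendecomposition. A report costs $O(Br^2)$. The Hessian of (8) is diagonal plus a matrix of rank $O(r)$, so the Woodbury formula solves (8) in $O(Br^2)$.

A reset touches at most $\min\{N,t_j\}$ branches and costs $O((\min\{N,t_j\}S+B)r^2)$. Since the $t_j$ grow geometrically, the resets within one scan cost $O(NBr^2)$ in total. Table I compares the methods.

TABLE I. Orders of complexity for reports with $\Theta(B)$ channels

| Method | Stored numbers | Operations per scan | Error covariance |
|---|---|---|---|
| ASKF, covariance form | $(NS+B)^2$ | $N^3B^3$ | $P^*$ |
| Decoupled filter [1] | $NB^2$ | $NB^3$ | $P^*$ |
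| Block elimination | $NSB+B^2$ | $NSB^2+B^3$ | $P^*$ |
| Proposed filter, under (3) | $(NS+B)r$ | $NBr^2$ | $\preceq(1+\varepsilon)P^*$ |

## IV. PROOF OF NEAR EQUIVALENCE BETWEEN PROPOSED FILTER AND ASKF

### A. Proof of Near Equivalence

Condition (3) is assumed throughout this section. The first lemma adapts the arguments of [7], [10], [11].

*Lemma 1*: In each block after block $0$, at most $\ell$ directions are added to $\Pi$, and $\sum_t\rho_t\rho_t^\top\preceq3\lambda I$.

Proof: In block $j+1$, condition (3) gives $\|G_t'\|^2\le\kappa/t_j\le\lambda$. The block has $7t_j$ reports, so

$$\sum_t\|G_t'\|_F^2\le7\kappa S\le\ell\lambda.\tag{12}$$

Before each report, $\Sigma\preceq\lambda I$ and $\Pi\Sigma=0$. Every deleted eigenvalue therefore lies in $(\lambda,2\lambda]$, and by (12) there are at most $\ell$ of them. The deleted eigenvectors are orthogonal to each other and to the current sketch. Hence the deleted components and the current sketch sum to at most $2\lambda I$.

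Each shrinking step removes a matrix that is at most $\sigma_tI$ and has trace at least $\ell\sigma_t$. By (12), $\sum_t\sigma_t\le\lambda$. Adding the two bounds proves the lemma. ∎

For arbitrary data and arbitrary $\vartheta$, define

$$p_t=(I-\Phi_t\Phi_t^\top)w_t(\vartheta),\qquad e_t=s_t-G_t^\top b.$$

Let $p$ and $e$ stack these vectors over the reports received so far. Since $(I-\Phi_t\Phi_t^\top)H_t=0$,

$$\zeta_t-E_tb=p_t+\Phi_te_t.\tag{13}$$

*Lemma 2*: Every reset is well defined. At every instant, $e$ is a linear function of $p$ whose coefficients depend only on the model matrices, and $\|e\|\le\delta\|p\|$.

Proof: At the start of reset $j$, form $\mathcal G=[G_t']_{t\le t_j}$ and $\hat{\mathcal G}=[\hat G_t']_{t\le t_j}$. Let $\Pi$ be the new projector. Since $\sum_tG_tG_t^\top\preceq D$ and $\hat{\mathcal G}\hat{\mathcal G}^\top\preceq\Gamma_j$,

$$\|\mathcal G\|\le1,\qquad\|\hat{\mathcal G}^\top\Pi^\perp\|\le\sqrt\lambda.\tag{14}$$

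The linear part of $y$ is $L-I$, where $L=\mathcal G\hat{\mathcal G}^\top$. By (14), $\|L\Pi^\perp\|\le\sqrt\lambda<1$. Thus (10) has a unique solution, given by

$$d_j:=\beta_j-b'=(I-\Pi^\perp L\Pi^\perp)^{-1}\Pi^\perp y(b').\tag{15}$$

Moreover, (13) gives

$$y(b')=D^{-1/2}\sum_{t=0}^{t_j}E_t^\top(p_t+\Phi_te_t).\tag{16}$$

The errors arise in two ways.

- When $s_t$ is created, $e_t=0$ in block $0$, and $e_t=\rho_t^\top d_j$ in block $j+1$ by (7).
- Reset $j$ adds $\hat G_t'^{\top}d_j$ to every existing $e_t$.

Together with (15) and (16), these relations prove the linearity claim by induction.

Let $\pi_i$ be the norm of $p$ on block $i$. Let $\eta_i$ be the largest norm that $e$ has had on block $i$ so far. The vector $d_j$ lies in a subspace on which $\Gamma_j\preceq\lambda I$. By (9), reset $j$ therefore changes $e$ on block $i$ by at most $\sqrt\lambda\,2^{-(j-i)/2}\|d_j\|$. Using Lemma 1 for the error at creation, and putting $d_{-1}=0$, we obtain

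$$\eta_i\le\sqrt\lambda\Big(\sqrt3\,\|d_{i-1}\|+\sum_{j\ge i}2^{-(j-i)/2}\|d_j\|\Big),\tag{17}$$

where the sum runs over completed resets.

By (6), the matrix $D_{t_j}^{-1/2}[E_t^\top]_{t\in\text{block }i}$ has norm at most $2^{-(j-i)}$ for $i\le j$. Hence (15) and (16) yield

$$\|d_j\|\le\frac1{1-\sqrt\lambda}\sum_{i\le j}2^{-(j-i)}(\pi_i+\eta_i).\tag{18}$$

Apply Young's convolution inequality to the finite sequences in (17) and (18). Since $\sqrt\lambda=\delta/12\le1/120$,

$$\|\eta\|\le\frac{2(\sqrt3+2+\sqrt2)\sqrt\lambda}{1-\sqrt\lambda}\,(\|p\|+\|\eta\|)\le0.87\,\delta\,(\|p\|+\|\eta\|).$$

As $\delta\le0.1$, it follows that $\|e\|\le\|\eta\|\le\delta\|p\|$. ∎

*Lemma 3*: The dimension of $c$ is at most $St_0$ before reset $0$, and at most $2\ell$ afterwards.

Proof: See Appendix A. ∎

**Theorem 1**: Under the model of Section II-B with $(\kappa,T)$-balanced coverage, let $0<\varepsilon\le1/50$. The proposed filter is deterministic, linear, and unbiased. At every scan, the joint error covariance $P$ of all its target and bias estimates satisfies

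$$P^*\preceq P\preceq(1+\varepsilon)P^*.\tag{19}$$

With $r$ as in (11), it stores $O((NS+B)r)$ real numbers and uses $O(NBr^2)$ operations per scan.

Proof: Let $o$ stack the vectors $o_t=\Phi_t^\top w_t(\vartheta)$. By (13), report $t$ contributes $\|o_t-e_t\|^2+\|p_t\|^2+\|e_t\|^2$ to $\tilde f$. It contributes $\|o_t\|^2+\|p_t\|^2$ to $f$. Hence

$$\tilde f-f=2\|e\|^2-2o^\top e.$$

Lemma 2 gives $2|o^\top e|\le2\delta\|o\|\|p\|\le\delta f$ and $2\|e\|^2\le0.2\,\delta f$. These bounds hold for all data and all $\vartheta$, and thus for every vector $\omega$. Since $e$ is linear in $\omega$,

$$\tilde f=\omega^\top(I+\Delta)\omega,\qquad-\delta I\preceq\Delta\preceq1.2\,\delta I,\tag{20}$$

where the symmetric matrix $\Delta$ depends only on the model matrices.

It remains to use the classical observation that slightly wrong least squares weights cause only a second-order loss [14]. Since $A^\top\omega(\vartheta^*)=0$, the minimizer $\tilde\vartheta$ of $\tilde f$ satisfies

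$$\tilde\vartheta-\vartheta^*=\big(A^\top(I+\Delta)A\big)^{-1}A^\top\Delta\,\omega(\vartheta^*).\tag{21}$$

The residual $\omega(\vartheta^*)$ is the projection of the true noise vector onto the orthogonal complement of the range of $A$. It has zero mean and covariance at most $I$, and it is independent of $\vartheta^*-\vartheta$.

Choose coordinates in which $A^\top A=I$. The matrix multiplying $\omega(\vartheta^*)$ in (21) then has norm at most $1.2\delta/(1-\delta)\le\sqrt2\,\delta=\sqrt\varepsilon$. The error covariance of $\tilde\vartheta$ therefore lies between $I$ and $(1+\varepsilon)I$. Mapping to the current states and the bias gives (19). The costs follow from Lemma 3 and Section III-B. ∎

### B. Discussions

A report can confuse its target with at most $S$ directions of the bias. Under (3), the total normalized confusion in a block is $O(\kappa S)$, as (12) shows. Only $O(\kappa S/\varepsilon)$ directions can then be confused to a degree above $\varepsilon$, and only these have to be shared with the branches.

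The weights in (9) make the guarantee uniform in time. Because they grow, the changes that successive resets make to an old block are summable in (17). Because they grow more slowly than $D_{t_j}$, the number of shared coordinates stays bounded.

By (20), the covariance computed from the Hessian of $\tilde f$ lies between $(1+1.2\delta)^{-1}P^*$ and $(1-\delta)^{-1}P^*$. The uncertainty reported by the filter is thus also nearly correct.

The constants in Section III are large and have not been optimized. Theorem 1 concerns orders of growth in real arithmetic. It makes no claim about rounding errors or about savings in small networks.

## V. MEMORY LOWER BOUNDS

### A. Memory Model

An *$m$-bit filter* keeps a state $\mu\in\{0,1\}^m$ between scans. Within a scan, it may apply any measurable operation to $\mu$, the current measurements, and the current model matrices. It also has free access to a random seed $R$ that is independent of the system. Earlier model matrices are not supplied again.

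A *linear filter with $m$ gain bits* outputs $\hat Kz$ plus an arbitrary function of the past, where $z$ is the measurement of the current scan. The gain $\hat K$ is determined by the current model matrices and by $m$ bits computed deterministically from the earlier ones. Its other memory is not counted.

We use families of instances, indexed by $h$, whose last scans have identical model matrices. Write the last measurement as $z=z^\circ+\xi$, where $\xi\sim\mathcal N(0,I)$ is its noise. Let $\varphi$ be a subvector of the augmented state. Let $\varphi^*$ be its ASKF estimate, and let $K_h$ be the ASKF gain from $z$ to $\varphi^*$. The next lemma shows that an accurate filter, even a nonlinear one, must remember this gain.

*Lemma 4*: Let $\hat\varphi$ be the output of an $m$-bit filter, with finite mean square error matrix $\mathrm{MSE}(\hat\varphi)$. There is a matrix $\hat K=\hat K(\mu,z^\circ,R)$, given by the same function for all $h$, such that

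$$E\big[(\hat K-K_h)(\hat K-K_h)^\top\big]\preceq\mathrm{MSE}(\hat\varphi)-\mathrm{MSE}(\varphi^*).\tag{22}$$

For a linear filter, (22) holds with its own gain $\hat K$.

Proof: Since $\varphi^*$ is the conditional mean of $\varphi$ given the data and $R$, the right side equals $E[(\hat\varphi-\varphi^*)(\hat\varphi-\varphi^*)^\top]$.

Condition on all earlier data, $z^\circ$, and $R$, and put $\hat K=E_\xi[\hat\varphi\,\xi^\top]$. For an $m$-bit filter this depends only on $(\mu,z^\circ,R)$, and for a linear filter it is the gain. Also $E_\xi[\varphi^*\xi^\top]=K_h$. The entries of $\xi$ are orthonormal random variables, so Bessel's inequality gives

$$(\hat K-K_h)(\hat K-K_h)^\top\preceq E_\xi\big[(\hat\varphi-\varphi^*)(\hat\varphi-\varphi^*)^\top\big].$$

Taking expectations proves (22). ∎

*Lemma 5*: Let $h$ be uniform on a subset of $\{\pm1\}^\Lambda$ with at least $2^{3\Lambda/4}$ elements, and let it be independent of $(z^\circ,R)$. Suppose that a guess $\hat h(\mu,z^\circ,R)\in\{\pm1\}^\Lambda$ has expected Hamming distance at most $\Lambda/20$ from $h$. Then $m\ge\Lambda/4-1$.

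Proof: By Markov's inequality, the distance is at most $\Lambda/10$ with probability at least $1/2$. A Hamming ball of this radius has at most $2^{\Lambda/2}$ points, because the binary entropy of $0.1$ is below $1/2$. For fixed $(z^\circ,R)$ there are at most $2^m$ guesses. Hence $2^{m+\Lambda/2-3\Lambda/4}\ge1/2$. ∎

### B. Lower Bounds Under Full Coverage

**Theorem 2**: Let $N$ be even, $B\ge6S$, and $0\le\varepsilon\le10^{-7}$, with $1/0=\infty$. Consider the two-scan instances in which every sensor sees every target and $\kappa=T=1$.

(a) Suppose that, on every such instance, an $m$-bit filter estimates each bias with mean square error at most $1+\varepsilon$ times that of the ASKF. Then

$$m\ge\frac{NSq}8-1,\qquad q=\min\{B-2S,\ \lfloor10^{-6}S/\varepsilon\rfloor\}.$$

(b) Suppose that, on every such instance, a linear filter with $m$ gain bits satisfies $\mathrm{MSE}(\hat b)\preceq(1+\varepsilon)P_b^*$, where $P_b^*$ is the bias block of $P^*$. Then

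$$m\ge(B-2S)\,S\,\min\{N/2,\ \lfloor10^{-4}/\varepsilon\rfloor\}.$$

Proof: Take static targets, standard Gaussian priors, and $E_t=I$. Then $D_t=(1+t)I$, so $\kappa=T=1$. Let $q\le B-2S$, and choose $q\times S$ matrices $Z_1,\dots,Z_{N/2}$ of norm at most one. In the first scan, use the $B\times S$ measurement matrices

$$H_n(1)=\begin{bmatrix}Z_n\\(I-Z_n^\top Z_n)^{1/2}\\0\end{bmatrix},\qquad H_{n+N/2}(1)=-H_n(1).\tag{23}$$

In the second scan, every target has the measurement matrix $J$ formed by the last $S$ columns of $I_B$. The distribution of $z^\circ$ does not depend on the $Z_n$.

Let $X$ consist of the first $q+S$ rows of $[H_1(1),\dots,H_N(1)]$. Let $K(X)$ be the submatrix of the ASKF gain from the last $S$ channels of the second-scan reports to the first $q+S$ biases. Appendix B shows that, for any two such instances,

$$P_b^*\preceq I/N,\qquad\|X-\tilde X\|\le15N\,\|K(X)-K(\tilde X)\|,\tag{24}$$

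and that the second inequality also holds in the Frobenius norm. Below, $\hat K$ is restricted to the same submatrix.

(a) Take $q$ as in the statement, so that $q\ge4S$. A random $q\times S$ sign matrix has expected norm at most $\sqrt{\pi/2}$ times that of a standard Gaussian matrix, by Jensen's inequality. The latter is at most $\sqrt q+\sqrt S$ by Gordon's bound [15]. By Markov's inequality, at least half of all sign matrices therefore have norm at most $6\sqrt q$.

Choose $h_1,\dots,h_{N/2}$ independently and uniformly among these matrices, and set $Z_n=h_n/(6\sqrt q)$. The string $h$ has length $\Lambda=NSq/2$. It ranges over at least $2^{\Lambda-N/2}\ge2^{3\Lambda/4}$ values.

Taking the trace in (22) over the first $q+S$ biases gives

$$E\|\hat K-K(X)\|_F^2\le2\varepsilon q/N.$$

Let $\hat h$ be the member of the family whose gain $K(\tilde X)$ is nearest to $\hat K$ in the Frobenius norm. Then $\|K(\tilde X)-K(X)\|_F\le2\|\hat K-K(X)\|_F$. Each wrong sign contributes $2/(9q)$ to $\|X-\tilde X\|_F^2$. By (24), the expected Hamming distance is at most

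$$\frac{9q}2\cdot(15N)^2\cdot4\cdot\frac{2\varepsilon q}N=16200\,\frac{\varepsilon q}S\,\Lambda\le\frac\Lambda{20}.$$

Lemma 5 proves (a).

(b) Take $q=B-2S$ and $\gamma=\min\{N/2,\lfloor10^{-4}/\varepsilon\rfloor\}$. By comparison of volumes, the spectral unit ball of $q\times\gamma S$ matrices contains at least $2^{q\gamma S}$ points at mutual distance at least $1/2$. Split such a point into $\gamma$ blocks of $S$ columns, and assign the blocks cyclically to $Z_1,\dots,Z_{N/2}$.

Up to sign, each block occurs at least $N/(2\gamma)$ times in $X$. Distinct points therefore give $\|X-\tilde X\|\ge\frac12\sqrt{N/(2\gamma)}$. By (24),

$$\|K(X)-K(\tilde X)\|\ge(1800\,\gamma N)^{-1/2}>2\sqrt{\varepsilon/N}.$$

On the other hand, (22) and (24) give $\|\hat K-K(X)\|\le\sqrt{\varepsilon/N}$ on every instance. Distinct points thus require distinct gains, and $m\ge q\gamma S$. ∎

For $B\ge S/\varepsilon$ and $N\ge1/\varepsilon$, parts (a) and (b) have the orders $NS^2/\varepsilon$ and $BS/\varepsilon$. These are the two storage terms of Theorem 1. For $\varepsilon=0$, part (a) shows that exact equivalence requires $\Omega(NSB)$ bits, the order of the number of cross-covariance entries kept in [1].

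### C. Lower Bound Under Sparse Coverage

**Theorem 3**: Let $S=2$ and $0\le\varepsilon\le10^{-4}$, and let the integer $\kappa$ divide $N$ and $B$. Suppose that, on every $(\kappa,2\kappa)$-balanced instance, an $m$-bit filter estimates each target coordinate with mean square error at most $1+\varepsilon$ times that of the ASKF. Then $m\ge N\kappa/4-1$.

Proof: Let $b\sim\mathcal N(0,I)$, and split the channels into $\kappa$ equal groups. In scans $k=1,\dots,\kappa$, target $n$ is seen only by group $i=(n+k)\bmod\kappa$, with unit noise. In scan $\kappa+1$, the same rule is used but only targets $1,\dots,\kappa$ are reported. Order the reports of each scan by $n$. The diagonal entries of $D_t$ then lie between $1+\lfloor t/\kappa\rfloor$ and $2+\lfloor t/\kappa\rfloor$, so (3) holds with $T=2\kappa$.

Let $h$ be a uniform $N\times\kappa$ sign matrix. Every target starts at zero and has transition matrix $\mathrm{diag}(1,0)$. Its measurement matrix is $[0,\iota]$, where $\iota$ is a unit vector of dimension $B/\kappa$. Just before target $n$ is seen by group $i$ in the first $\kappa$ scans, it receives the process noise $(h_{ni},1)^\top\chi_{ni}$, where $\chi_{ni}\sim\mathcal N(0,N)$.

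There is no process noise before the last scan. Thus $z^\circ$ consists of the biases and is independent of $h$. The final first coordinate of target $n$ is

$$\varphi_n=\sum_ih_{ni}\chi_{ni}.$$

Only the measurement components along $\iota$ are relevant to $\varphi$. Let $b_i$ be the component along $\iota$ of the biases of group $i$. Each group gives an independent problem with observations $\chi_{ni}+b_i+w_{ni}$ for $n\le N$, and a last observation $b_i+\xi_i$.

Put $\nu=N/(N+1)$. The posterior variance of $b_i$ is $1/(2+\nu)$. The posterior variance of $\chi_{ni}$ is $\nu+\nu^2/(2+\nu)\le3/2$. The gain from the last observation to $\chi_{ni}$ is $-\alpha$, where $\alpha=\nu/(2+\nu)\ge1/5$.

Hence the gain from the $\kappa$ last observations to $\varphi$ is $-\alpha h$, and each $\varphi_n$ has posterior variance at most $3\kappa/2$. Lemma 4, restricted to these observations, gives

$$E\|\hat K+\alpha h\|_F^2\le\tfrac32\,\varepsilon N\kappa.$$

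Guess $h$ by the signs of $-\hat K$. Each wrong sign contributes at least $1/25$ to the squared norm. The expected number of wrong signs is therefore at most $37.5\,\varepsilon N\kappa\le N\kappa/20$, and Lemma 5 applies. ∎

For $S=2$ and a fixed small $\varepsilon$, the linear growth of the branch storage with $\kappa$ in Theorem 1 is thus unavoidable. At $\kappa=B$, the bound becomes $\Omega(NB)$.

## VI. CONCLUSIONS

Exact decoupling makes the cost of joint tracking and registration linear in the number of targets, but in the worst case it needs memory for every target–sensor pair. With independent priors and channel noises and balanced coverage, an arbitrarily small fixed loss of accuracy removes this product. The storage becomes linear in $N+B$, and the guarantee holds at all times for every geometry and motion model. In the stated parameter ranges, the lower bounds match the dependence on $S$ and $\varepsilon$ under full coverage and, separately, the dependence of the branch storage on $\kappa$.

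The upper bound counts real numbers and the lower bounds count bits, so a finite-precision analysis remains to be done. We have also not determined whether nonlinear or randomized filters can avoid the term $BS/\varepsilon$ when $B$ is much larger than $NS$. Finally, the lower bounds use general model matrices, and particular radar geometries may admit smaller filters.

## APPENDIX A. PROOF OF LEMMA 3

Each report in block $0$ adds at most $S$ coordinates, which gives the first claim. For the second, put $\tau_j=\operatorname{tr}\Gamma_j$. Reset $j$ retains at most $\tau_j/\lambda$ coordinates, and the next block adds at most $\ell$ by Lemma 1. It suffices to prove $\tau_j\le7\kappa S$.

In block $0$ we have $\hat G_t=G_t$, so $\tau_0\le\kappa S$ by (3).

Now consider the start of reset $j$, and apply Lemma 2 with all data equal to zero. Then $e=(\hat{\mathcal G}-\mathcal G)^\top b'$ and $\|p\|^2\le b^\top Db=\|b'\|^2$. Hence $\|\hat{\mathcal G}-\mathcal G\|\le\delta$. Together with (14), this gives

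$$\|\hat{\mathcal G}\|\le1+\delta,\qquad\|\Pi^\perp\mathcal G\|\le\sqrt\lambda+\delta.$$

By (10), the linear part of $\beta_j$ is $\Pi+\Xi$, where

$$\Xi=(I-\Pi^\perp L\Pi^\perp)^{-1}\Pi^\perp L\Pi,\qquad\|\Xi\|\le\frac{(\sqrt\lambda+\delta)(1+\delta)}{1-\sqrt\lambda}<\frac12.$$

Let $\Pi_1$ be any projector used from reset $j$ through block $j+1$. Its range contains that of $\Pi$. The map $b'\mapsto\Pi_1b'+\Pi_1^\perp\beta_j$ therefore has linear part $\Pi_1+\Pi_1^\perp\Xi$. The two summands have orthogonal ranges, so

$$\|\Pi_1+\Pi_1^\perp\Xi\|^2\le1+\|\Xi\|^2\le4/3.$$

The reset multiplies each old $\hat G_t'$ by the transpose of such a matrix, with $\Pi_1=\Pi$. By (7), each new $\hat G_t'$ is obtained from $G_t'$ in the same way. At reset $j+1$, the old weights double, and by (6) the rescaling divides squared norms by at least four. Using (12),

$$\tau_{j+1}\le\frac14\cdot\frac43\,(2\tau_j+7\kappa S).$$

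Induction gives $\tau_j\le7\kappa S$ for all $j$.

## APPENDIX B. DERIVATION OF (24)

Let $X_0=[H_1(1),\dots,H_N(1)]$ and $Y=[J,\dots,J]$. All measurement matrices have orthonormal columns. After two scans, the information matrix of $(x_1,\dots,x_N,b)$ is therefore

$$\begin{bmatrix}3I&(X_0+Y)^\top\\X_0+Y&(2N+1)I\end{bmatrix}.$$

The opposite signs in (23) give $X_0Y^\top=0$. With $a=6N+3$, block inversion yields

$$P_b^*=3\,(aI-X_0X_0^\top-YY^\top)^{-1},\qquad P_{bx}^*=-\tfrac13P_b^*(X_0+Y).$$

The matrices $X_0$ and $Y$ occupy disjoint rows, and each has norm at most $\sqrt N$. Hence $P_b^*\preceq3I/(5N+3)\preceq I/N$. Moreover, $P_b^*$ does not couple the first $q+S$ biases to the others.

Change the second-scan reports by $J\xi_n$, and let $\xi$ stack the vectors $\xi_n\in\mathbb R^S$. The bias estimate changes by $P_{bx}^*\xi+P_b^*Y\xi$. Its first $q+S$ rows give

$$K(X)=-(aI-XX^\top)^{-1}X.$$

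Write $K=K(X)$ and $\tilde K=K(\tilde X)$. Then

$$X-\tilde X=-(aI-XX^\top)(K-\tilde K)+(XX^\top-\tilde X\tilde X^\top)\tilde K.$$

The spectral norm of $\tilde K$ is at most $1/(5\sqrt N)$. In both the spectral and the Frobenius norm, $\|XX^\top-\tilde X\tilde X^\top\|\le2\sqrt N\,\|X-\tilde X\|$. Consequently, in either norm,

$$\|X-\tilde X\|\le a\|K-\tilde K\|+\tfrac25\|X-\tilde X\|.$$

Since $5a/3\le15N$, this proves (24).
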